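# Learning Functions of Halfspaces with a Small Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm which learns any Boolean function of $t$ halfspaces with margin $\rho$ over $\mathbf R^n$, under any distribution. Let $L\approx\log(1/\rho)$ and $\Lambda\approx\min\{L,\log n\}$. For every fixed $t$ the running time is $n\cdot 2^{O(L^{1-1/t}\Lambda^{1+1/t})}$, whereas the method of Klivans and Servedio gives $n\cdot 2^{O(L\Lambda)}$. In particular, an intersection of any fixed number of halfspaces can be learned in time $(1/\rho)^{0.01}\,n^{\mathrm{polylog}(n)}$. The algorithm combines outlier removal with kernel regression. It can use polynomials whose degree is too low to sign-represent the target.

## 1 Introduction

A single halfspace remains easy to learn when its margin $\rho$ is tiny: the Perceptron algorithm takes time polynomial in $1/\rho$, and linear programming does much better still. Klivans and Servedio [15] asked for polynomial dependence on $1/\rho$ for intersections of halfspaces. Their main theorem learns an intersection of $t$ halfspaces in time $n(t/\rho)^{O(t\log t\log 1/\rho)}$. They also learn any function of $t$ halfspaces in time $n(t/\rho)^{O(t^2\log 1/\rho)}$.

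For fixed $t$, both results rest on polynomial threshold functions (PTFs) of degree $O(\log 1/\rho)$. This degree is necessary even for two halfspaces in the plane [19], so lowering it requires a different kind of hypothesis.

**Our results: below the threshold degree, for any fixed number of halfspaces.** Put
$$L=\lceil\log(3/\rho)\rceil,\qquad \Lambda=\min\{L,\lceil\log(n+1)\rceil\}.$$
We learn any function of $t$ halfspaces with margin $\rho$ in time
$$n\cdot 2^{O(t^6L^{1-1/t}\Lambda^{1+1/t})}.$$
For fixed $t$, this divides the exponent obtained from PTFs by $(L/\Lambda)^{1/t}$.

| | Time for fixed $t$ | Example: $t=3$, $\rho=2^{-\sqrt n}$ |
|---|---|---|
| Klivans and Servedio [15] | $n\,2^{O(L\Lambda)}$ | $2^{\tilde O(n^{1/2})}$ |
| Patel and Vempala [18] | $\mathrm{poly}(1/\rho)\,2^{O(\sqrt{nL})}$ | $2^{O(n^{3/4})}$ |
| Alman, Patel and Servedio [1] | $2^{\sqrt n\,\mathrm{polylog}(n)}$ | $2^{\tilde O(n^{1/2})}$ |
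| This paper | $n\,2^{O(L^{1-1/t}\Lambda^{1+1/t})}$ | $2^{\tilde O(n^{1/3})}$ |

**Table 1.** Running times at constant accuracy and confidence. The first row includes the option of learning the PTF of [15] by linear programming, without projecting. The second row is for intersections only. The third row needs no margin.

Our bound is the best in Table 1 whenever $\omega(\log n)\le L\le n^b$ for a constant $b<t/(2t-2)$. It is polynomial in $1/\rho$ for dimensions up to $2^{O(L^{1/(t+1)})}$, while the other bounds are polynomial in $1/\rho$ only if $n=O(L^2)$. The algorithm also tolerates a soft margin: if an $\eta$ fraction of the distribution violates the margin, its error is at most $\eta+\epsilon$.

We do not obtain time polynomial in both $n$ and $1/\rho$. When $\rho\ge1/\mathrm{poly}(n)$, our bound only matches that of [15] for fixed $t$, and its dependence on $t$ is worse.

**Our Approach.** The algorithm appears in Figure 1. Its analysis has three parts.

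*Outlier Removal:* We discard a small part of the weighted sample. Afterwards, no low-degree product of the unknown linear forms is much larger at one point than it is on average (Section 3).

*Correlated Products:* On such a sample, the label correlates with a single product $a_1^{\kappa_1}\cdots a_t^{\kappa_t}$ of the forms (Section 4). To prove this we study the logarithm of the average of $\prod_i|a_i|^{\lambda_i}$, which is a convex function of $\lambda\in\mathbf R^t$. The margin bounds its curvature in the coordinate directions. Outlier removal gives a much better bound along rays from the origin. The function is therefore almost affine on a long thin needle. A needle in a random direction contains integer points of all $2^t$ parities. The corresponding products have nearly proportional absolute values, and their signs form the Fourier basis in the $t$ halfspaces.

*Kernel Regression:* Regression detects this correlation, and repeating it on the residuals gives an accurate hypothesis (Section 5).

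> **Algorithm A.**
>
> 1. Draw labelled examples $(x_1,y_1),\dots,(x_m,y_m)$ and set $F=0$.
> 2. Let $r_j=\max\{0,1-y_jF(x_j)\}$. Round $r_j$ down to a multiple of $1/(4\Gamma^3)$ and divide by $m$ to get the weight $\nu_j$. Let $X$ consist of the examples of positive weight.
> 3. Let $\Sigma=\xi I+\sum_{x_j\in X}\nu_j\phi(x_j)\phi(x_j)^T$ and $q(x)=\phi(x)^T\Sigma^{-1}\phi(x)$. While some $x_j\in X$ has $q(x_j)>\Gamma$, delete it from $X$ and recompute $\Sigma$ and $q$.
> 4. Let $b=\sum_{x_j\in X}\nu_jy_j\phi(x_j)$ and $\sigma=b^T\Sigma^{-1}b$. If $\sigma<\Gamma^{-2}$, output $\mathrm{sign}(F)$ and halt.
> 5. Let $g(x)=\phi(x)^T\Sigma^{-1}b/\Gamma$ if $q(x)\le\Gamma$, and $g(x)=0$ otherwise. Add $g$ to $F$ and go to Step 2.

**Fig. 1.** Here $\phi$ is the feature expansion of the degree-$d$ polynomial kernel. We set $d,\Gamma,\xi$ in Section 2.2 and $m$ in Section 6.

**Comparison with Previous Work.** Arriaga and Vempala [2] studied this problem using random projection. The closest predecessors of our result are [15] and the PTF algorithm of Klivans, O'Donnell and Servedio [14] for low-weight halfspaces. The later algorithms of [12, 13], like the Chebyshev-based bound of [15], are exponential in a power of $1/\rho$. Patel and Vempala [18] have a much better dependence on $t$ than ours, and we take the form of our soft-margin guarantee from them. Diakonikolas et al. [7] adapt the polynomials of [15] to Gaussian inputs, which have no hard margin.

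Alman, Patel and Servedio [1] also normalize the sample, learn weakly on a region, and boost. Their regions are random caps, which cost a $\sqrt n$ in the exponent. Lu [16] sharpens their bound to $2^{O(\sqrt n)}$ for an intersection of two halfspaces. For two halfspaces with a margin, polynomial time is known under factorizable distributions [8].

Several of our tools are borrowed. Outlier removal is due to Blum, Frieze, Kannan and Vempala [6] and Dunagan and Vempala [9]; we prove the variant we need by a standard determinant argument. Barak, Kothari and Steurer [4] reweight by powers of a variable in order to concentrate it. Our outer loop is a form of gradient boosting [11]. The new ingredient is Theorem 2.

## 2 Preliminaries

### 2.1 Concepts and Margins

Examples lie in the unit ball of $\mathbf R^n$, and $\log$ denotes $\log_2$. We assume $t\ge2$ and $0<\rho\le1$. The target is $c=f(h_1,\dots,h_t)$, where $f:\{-1,1\}^t\to\{-1,1\}$ is unknown and $h_i(x)=\mathrm{sign}(w^i\cdot x-\theta_i)$ with $\|w^i\|=1$. We take $\mathrm{sign}(0)=1$.

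**Definition 1.** *A point $x$ is* safe *if $|w^i\cdot x-\theta_i|\ge\rho$ for all $i$. For a distribution $\mathcal D$, let $\eta$ be the probability that a point is not safe. The target has* margin $\rho$ *if $\eta=0$.*

This is the condition used in the proofs of [15]. Corollary 3 covers their weaker geometric definition.

Truncating $\theta_i$ to $[-2,2]$ changes neither labels nor safety on the unit ball, so we assume $|\theta_i|\le2$. Let $a_i(x)=(w^i\cdot x-\theta_i)/3$. Then $|a_i|\le1$ on the ball, and $|a_i|\ge2^{-L}$ at safe points.

### 2.2 Products and the Polynomial Kernel

For accuracy $\epsilon$, we set
$$Q=L^{1-1/t}\Lambda^{1/t},\qquad A=\Big\lceil10^6t^5Q+\frac{\log(1/\epsilon)}{t\Lambda}\Big\rceil,\qquad d=9tA,$$
$$\Gamma=2^{4d\Lambda},\qquad\gamma=2^{-d\Lambda},\qquad\xi=2^{-3dL}.$$
Note that $1\le\Lambda\le L\le Q^2\le d^2$ and $\gamma\le\epsilon/6$.

Let $\phi(x)=(1,x)^{\otimes d}\in\mathbf R^N$, where $N=(n+1)^d$. Its kernel is $K(x,x')=(1+x\cdot x')^d$, and $\|\phi(x)\|^2\le2^d$ on the ball.

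For a vector $\kappa$ of nonnegative integers, write $a^\kappa=\prod_ia_i^{\kappa_i}$ and $|\kappa|=\sum_i\kappa_i$. Each $a_i$, and also the constant $1$, is the inner product of $(1,x)$ with a vector of norm at most $1$. Taking tensor products, for $|\kappa|\le d$ we get
$$a^\kappa(x)=W_\kappa\cdot\phi(x)\quad\text{with}\quad\|W_\kappa\|\le1.$$

A *weighted sample* is a finite multiset $X$ of points in the ball, with positive weights $\nu(x)$ of total at most $1$. We write $\|p\|_1=\sum_{x\in X}\nu(x)|p(x)|$ and $\|p\|_\infty=\max_{x\in X}|p(x)|$.

### 2.3 Generalization

We use two standard bounds.

**Theorem 1.** *For $m$ independent labelled examples, each of the following holds with probability at least $1-\delta$.*

1. *[20] In a class of VC dimension $v$, every hypothesis has error at most its empirical error plus $O\big(\sqrt{(v\log m+\log(2/\delta))/m}\big)$.*
2. *[5] If $\|\phi(x)\|\le R$ always, then for every $\|V\|\le R'$ the error of $\mathrm{sign}(V\cdot\phi)$ is at most*
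$$\frac1m\sum_j\min\{1,\max\{0,1-y_jV\cdot\phi(x_j)\}\}+O\Big(\frac{RR'+\sqrt{\log(2/\delta)}}{\sqrt m}\Big).$$

## 3 Outlier Removal

We first show that Step 3 deletes little weight.

**Lemma 1.** *On any weighted sample, Step 3 deletes weight at most $\gamma$, and every deleted point has $q(x)>\Gamma$ at the end of the step. If $\Lambda=L$, then $q\le\Gamma$ on the whole ball.*

*Proof.* Deletions decrease $\Sigma$ in the semidefinite order, so they can only increase $q$. We always have $q\le2^d/\xi\le2^{4dL}$, which settles the case $\Lambda=L$.

Otherwise $N\le2^{d\Lambda}$. Deleting $x$ multiplies $\det\Sigma$ by $1-\nu(x)q(x)\le e^{-\Gamma\nu(x)}$. The eigenvalues of $\Sigma$ stay in $[\xi,\xi+2^d]$. The deleted weight is therefore at most
$$\frac N\Gamma\ln(1+2^{4dL})\le4dL\cdot2^{-3d\Lambda}\le\gamma,$$
where we used $4dL\le4d^3\le2^{2d}$. □

**Definition 2.** *A weighted sample is* $d$-flat *if (i) its safe points have weight at least $e^{-dL}$, and (ii) $\|a^\kappa\|_\infty\le e^{4d\Lambda}\|a^\kappa\|_1$ whenever $|\kappa|\le d$.*

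**Lemma 2.** *Suppose the safe points of a weighted sample have weight at least $2\gamma$. Then the sample left by Step 3 is $d$-flat, and on it $W_\kappa^T\Sigma W_\kappa\le4\Gamma\|a^\kappa\|_1^2$ for all $|\kappa|\le d$.*

*Proof.* By Lemma 1, safe weight at least $\gamma\ge2^{-dL}$ remains. This gives (i). It also gives $\sum_x\nu(x)a^\kappa(x)^2\ge2^{-3dL}=\xi$, so
$$W_\kappa^T\Sigma W_\kappa\le\xi+\sum_x\nu(x)a^\kappa(x)^2\le2\|a^\kappa\|_\infty\|a^\kappa\|_1.$$
By Cauchy–Schwarz, $a^\kappa(x)^2\le q(x)\,W_\kappa^T\Sigma W_\kappa$, and $q(x)\le\Gamma$ for every remaining $x$. Hence $\|a^\kappa\|_\infty\le2\Gamma\|a^\kappa\|_1$. This implies (ii), since $2\Gamma\le e^{4d\Lambda}$. Substituting it in the display gives the last claim. □

## 4 Correlated Products for Functions of Halfspaces

This section proves our main structural result. Here $\Lambda$ may be any number in $[1,L]$.

**Theorem 2.** *Let $A\ge10^6t^5Q$ be an integer and let $d=9tA$. For every $d$-flat sample there is a $\kappa$ with $|\kappa|\le d$ such that*
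$$\Big|\sum_{x\in X}\nu(x)c(x)a^\kappa(x)\Big|\ge\frac{\|a^\kappa\|_1}{3\cdot2^{t/2}}.$$

We need two elementary estimates, which are proved in Appendix A.

**Fact 1.**

1. *Let $\psi$ be smooth and convex, let $u$ be uniform on $[u_0,u_1]$, and let $\tau>0$. Then*
$$\mathbf E[\psi(u+\tau)+\psi(u-\tau)-2\psi(u)]\le\tau^2\,\frac{\psi'(u_1+\tau)-\psi'(u_0-\tau)}{u_1-u_0}.$$
2. *Let $\tilde f$ be the multilinear extension of $f$. For $y\in\{-1,1\}^t$ and $z\in\mathbf R^t$,*
$$|\tilde f(y_1e^{z_1},\dots,y_te^{z_t})-f(y)|\le e^{|z_1|+\dots+|z_t|}-1.$$

### 4.1 The Logarithmic Moment Function

We will only use products $a^\kappa$ with $\kappa$ in the box $\mathcal B=[A,9A]^t$. These vanish wherever some $a_i$ does, so we may drop such points from $X$. Define
$$\ell(x)=(\ln|a_1(x)|,\dots,\ln|a_t(x)|),\qquad\Phi(\lambda)=\ln\sum_{x\in X}\nu(x)e^{\lambda\cdot\ell(x)}.$$
Let $\mathbf E_\lambda$ denote expectation over $X$ with probabilities proportional to $\nu(x)e^{\lambda\cdot\ell(x)}$. The function $\Phi$ is smooth and convex on $\mathbf R^t$, and $\Phi(0)\le0$. Its gradient $\nabla\Phi(\lambda)=\mathbf E_\lambda[\ell]$ has nonpositive coordinates.

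For $\lambda\in\mathcal B$, condition (i) gives $\Phi(\lambda)\ge-2dL$. By convexity, $-\lambda\cdot\nabla\Phi(\lambda)\le\Phi(0)-\Phi(\lambda)\le2dL$. Each $\lambda_i$ is at least $A$, so
$$-18tL\le\partial_i\Phi(\lambda)\le0\qquad(\lambda\in\mathcal B).\tag{1}$$
Condition (ii) says that
$$\kappa\cdot\ell(x)\le\Phi(\kappa)+36tA\Lambda\qquad(x\in X,\ \kappa\in\mathcal B\cap\mathbf Z^t).\tag{2}$$

We measure curvature by the second difference
$$\Delta_\lambda(v)=\Phi(\lambda+v)+\Phi(\lambda-v)-2\Phi(\lambda).$$
As a function of $v$ this is convex, even, and zero at the origin. Thus $\Delta_\lambda(pv)\le\Delta_\lambda(v)$ for $|p|\le1$. Moreover,
$$\ln\mathbf E_\lambda\big[e^{v\cdot(\ell-\nabla\Phi(\lambda))}\big]=\Phi(\lambda+v)-\Phi(\lambda)-v\cdot\nabla\Phi(\lambda)\le\Delta_\lambda(v).\tag{3}$$
Indeed, the middle expression is nonnegative at both $v$ and $-v$, and these two values sum to $\Delta_\lambda(v)$.

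### 4.2 Curvature Across and Along a Random Ray

Let $\omega=(\omega_1,\dots,\omega_{t-1},1)$, where $\omega_1,\dots,\omega_{t-1}$ are independent and uniform on $[1,2]$. Write
$$T_\lambda(\tau)=\max\{\Delta_\lambda(v):v_t=0,\ \|v\|_\infty\le\tau\}.$$

**Lemma 3.** *For fixed $s\in[2A,4A]$ and $0<\tau\le A/t$, we have $\mathbf E_\omega[T_{s\omega}(\tau)]\le9t^3L\tau^2/A$.*

*Proof.* A vector $v$ with $v_t=0$ is the average of the vectors $(t-1)v_ie_i$ for $i<t$. So $T_\lambda(\tau)$ is at most the average of $\Delta_\lambda(t\tau e_i)$ over $i<t$.

Fix $i<t$ and condition on the other coordinates of $\lambda=s\omega$. Then $\lambda_i$ is uniform on $[s,2s]$, and $\lambda\pm t\tau e_i\in\mathcal B$. By Fact 1 and (1), the expectation of $\Delta_\lambda(t\tau e_i)$ is at most $(t\tau)^2\cdot18tL/s\le9t^3L\tau^2/A$. □

Along the ray, flatness lets us replace $L$ by $\Lambda$.

**Lemma 4.** *Let $s$ be uniform on $[3A,4A]$ and independent of $\omega$. For $0<\tau\le A$, we have $\mathbf E_{s,\omega}[\Delta_{s\omega}(\tau\omega)]\le19t\Lambda\tau^2/A$.*

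*Proof.* Fix $\omega$ and let $\psi(s)=\Phi(s\omega)$. Let $M$ be the maximum of $\omega\cdot\ell(x)$ over $X$, attained at $x^*$. Then $\psi'\le M$ everywhere. Convexity and $\psi(0)\le0$ give $\psi'(2A)\ge\psi(2A)/(2A)$.

Inequality (2) applies only to integer exponents, so we round. Let $\mu=2A\omega$, and round each coordinate of $\mu$ randomly up or down to obtain an integer vector $\kappa\in\mathcal B$ with mean $\mu$. The last coordinate is already an integer, so (3) gives
$$\Phi(\kappa)\le\Phi(\mu)+(\kappa-\mu)\cdot\nabla\Phi(\mu)+T_\mu(1).$$
Apply (2) at $x^*$ and average over $\kappa$. The gradient term averages to zero, leaving
$$2AM\le\psi(2A)+T_\mu(1)+36tA\Lambda.$$
Consequently $\psi'(5A)-\psi'(2A)\le18t\Lambda+T_\mu(1)/(2A)$. By Lemma 3 and $L\le Q^2$, the last term has expectation at most $1$ over $\omega$. Fact 1 completes the proof. □

### 4.3 Integer Points in a Needle

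Let $\alpha=(\Lambda/L)^{1/(2t)}$ and $\beta=\alpha^{1-t}$. These values balance the two curvature bounds:
$$\alpha^2L=\beta^2\Lambda=Q,\qquad\alpha\le1\le\beta\le Q.$$
Define the needle
$$\mathcal N_\omega=\{\tau\omega+v:\ |\tau|\le18\beta,\ v_t=0,\ \|v\|_\infty\le2\alpha\}.$$
The next lemma is a quantitative form of Kronecker's density theorem, proved by the usual second moment method.

**Lemma 5.** *With probability at least $3/4$ we have $\mathcal N_\omega+2\mathbf Z^t=\mathbf R^t$.*

*Proof.* The point $\bar\omega=(\omega_1,\dots,\omega_{t-1})$ is uniform on the torus $(\mathbf R/\mathbf Z)^{t-1}$. The cube $C=[0,\alpha)^{t-1}$ has measure $1/\beta$. Let $J=\lceil8\beta\rceil$ and $U=\bigcup_{j=1}^J(j\bar\omega+C)$.

For an independent uniform point $\zeta$, the points $\zeta-j\bar\omega$ are uniform and pairwise independent. The number of them in $C$ has mean at least $8$ and variance at most its mean. Chebyshev's inequality gives $\Pr[\zeta\notin U]\le1/8$. By Markov's inequality, $U$ has measure greater than $1/2$ with probability at least $3/4$.

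In that event $U$ meets each of its translates. So every point of the torus equals $j\bar\omega+\bar v$ for some integer $|j|\le8\beta$ and some $\|\bar v\|_\infty\le\alpha$. Given $z\in\mathbf R^t$, let $\tau_0$ be the fractional part of $z_t$, and write the first $t-1$ coordinates of $z-\tau_0\omega$ in this way. Then
$$z-(\tau_0+j)\omega-(\bar v,0)\in\mathbf Z^t,\qquad|\tau_0+j|\le9\beta.$$
Doubling shows that $2z\in\mathcal N_\omega+2\mathbf Z^t$. □

*Proof of Theorem 2.* Take $s,\omega$ as in Lemma 4 and put $\lambda=s\omega$. For $u=\tau\omega+v\in\mathcal N_\omega$, the vector $2tu$ is the midpoint of $4t\tau\omega$ and $4tv$. Hence
$$\Delta_\lambda((t+1)u)\le\tfrac12\Delta_\lambda(72t\beta\omega)+\tfrac12T_\lambda(8t\alpha).$$
The right side does not depend on $u$. By Lemmas 3 and 4, its expectation is at most
$$(49248\,t^3+288\,t^5)\,Q/A\le1/40.$$
It is therefore at most $1/20$ with probability at least $1/2$. Fix $s,\omega$ for which this bound and the conclusion of Lemma 5 both hold.

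Choose $u_0,\dots,u_t\in\mathcal N_\omega$ with $\lambda+u_0\in2\mathbf Z^t$ and $u_i\in e_i+2\mathbf Z^t$ for $i\ge1$. For $S\subseteq\{1,\dots,t\}$, let
$$\kappa_S=\lambda+u_0+\sum_{i\in S}u_i.$$
This is an integer vector whose odd coordinates are exactly those in $S$. We have $\lambda\in[3A,8A]^t$ and $\sum_j\|u_j\|_\infty\le38(t+1)\beta\le A$. So $\kappa_S\in\mathcal B$, and in particular $|\kappa_S|\le d$.

For $0\le j\le t$, let $Z_j(x)=u_j\cdot(\ell(x)-\nabla\Phi(\lambda))$. We claim that these are small under $\mathbf E_\lambda$. For $Y=(t+1)Z_j$, inequality (3) gives $\mathbf E_\lambda[\cosh Y]\le e^{1/20}\le1.052$, and hence $\mathbf E_\lambda[Y^2]\le0.104$. Since $e^{|Y|}\le2\cosh Y-1+|Y|$, it follows that $\mathbf E_\lambda[e^{|Y|}]\le3/2$. Averaging over $j$ and using convexity of the exponential,
$$\mathbf E_\lambda\big[e^{|Z_0|+\dots+|Z_t|}\big]\le3/2.\tag{4}$$

Let $\hat f(S)$ be the Fourier coefficients of $f$, and consider
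$$P=e^{Z_0}\tilde f(h_1e^{Z_1},\dots,h_te^{Z_t})=\sum_S\hat f(S)P_S,\qquad P_S=e^{Z_0}\prod_{i\in S}h_ie^{Z_i}.$$
By Fact 1,
$$|P-c|\le e^{|Z_0|}\big(e^{|Z_1|+\dots+|Z_t|}-1\big)+\big(e^{|Z_0|}-1\big)=e^{|Z_0|+\dots+|Z_t|}-1.$$
Thus (4) gives $\mathbf E_\lambda[cP]\ge1/2$. It also gives $\mathbf E_\lambda|P_S|\le3/2$ for every $S$. By Parseval's identity and Cauchy–Schwarz, $\sum_S|\hat f(S)|\le2^{t/2}$. Hence some $S$ satisfies
$$|\mathbf E_\lambda[cP_S]|\ge\frac1{2\cdot2^{t/2}}\ge\frac{\mathbf E_\lambda|P_S|}{3\cdot2^{t/2}}.$$
Finally, $e^{\lambda\cdot\ell(x)}P_S(x)$ equals $a^{\kappa_S}(x)$ times a positive constant independent of $x$. So $\kappa=\kappa_S$ proves the theorem. □

## 5 Kernel Regression on the Residuals

The algorithm does not know the product given by Theorem 2, but regression does at least as well as that product.

**Lemma 6.** *Suppose the weights in Step 2 have total at most $1$, and the safe examples have weight at least $2\gamma$. Then $\sigma\ge\Gamma^{-2}$ in Step 4.*

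*Proof.* By Lemma 2, Theorem 2 applies after Step 3. For the resulting $\kappa$, Cauchy–Schwarz and Lemma 2 give
$$\sigma\ge\frac{(b\cdot W_\kappa)^2}{W_\kappa^T\Sigma W_\kappa}\ge\frac1{36\cdot2^t\,\Gamma}\ge\Gamma^{-2}.\qquad\square$$

**Lemma 7.** *Algorithm A performs at most $2\Gamma^3$ updates, and $\sigma\le1$ in each of them. If $\hat\eta$ is the fraction of the $m$ examples which are not safe, then on termination*
$$\frac1m\sum_j\min\{1,r_j\}\le\hat\eta+\epsilon/2.$$

*Proof.* Let $\Pi=\frac1m\sum_jr_j^2$, which is initially $1$. While $\Pi\le1$, the weights have total at most $\sqrt\Pi\le1$. With $V=\Sigma^{-1}b$ we then have
$$\sigma^2=(b\cdot V)^2\le\sum_{x_j\in X}\nu_j(V\cdot\phi(x_j))^2\le V^T\Sigma V=\sigma,$$
so $\sigma\le1$. Cauchy–Schwarz gives $g(x)^2\le\sigma/\Gamma\le1$ for all $x$.

By Lemma 1, $g$ vanishes on deleted examples, so $\sum_{j=1}^m\nu_jy_jg(x_j)=\sigma/\Gamma$. An update replaces $r_j$ by a number at most $|r_j-y_jg(x_j)|$. Allowing for the rounding of the weights, the new potential is at most
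$$\Pi-2\Big(\frac\sigma\Gamma-\frac1{4\Gamma^3}\Big)+\frac\sigma\Gamma\le\Pi-\frac1{2\Gamma^3}.$$
So $\Pi\le1$ throughout, and there are at most $2\Gamma^3$ updates.

On termination, Lemma 6 shows that the safe examples have weight below $2\gamma$. They therefore contribute at most $2\gamma+1/(4\Gamma^3)\le\epsilon/2$ to $\frac1m\sum_jr_j$. The other examples contribute at most $\hat\eta$ to the truncated average. □

## 6 The Main Results

We count arithmetic operations and comparisons at unit cost.

**Theorem 3.** *Let $c$ be any Boolean function of $t$ halfspaces, let $\mathcal D$ be any distribution on the unit ball of $\mathbf R^n$, and let $0<\epsilon,\delta<1/2$. Given $t,\rho,\epsilon,\delta$, Algorithm A runs in time*
$$n\cdot\mathrm{poly}\Big(\frac1\epsilon,\log\frac1\delta\Big)\cdot2^{O(t^6L^{1-1/t}\Lambda^{1+1/t})}.$$
*With probability at least $1-\delta$, its hypothesis has error at most $\eta+\epsilon$. In particular, the error is at most $\epsilon$ if $c$ has margin $\rho$.*

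*Proof.* Take $m=\lceil\Gamma^{C_0}\epsilon^{-2}\log(2/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. Hoeffding's inequality gives $\hat\eta\le\eta+\epsilon/4$ with probability at least $1-\delta/2$. By Lemma 7, it suffices to show that with probability at least $1-\delta/2$ the error is at most $\frac1m\sum_j\min\{1,r_j\}+\epsilon/4$. There are two cases.

- Suppose $\Lambda=L$. By Lemma 1, each update is linear in $\phi$ on the whole ball. Its coefficient vector has norm $\|\Sigma^{-1}b\|/\Gamma\le\sqrt{\sigma/\xi}/\Gamma\le1$. So $F=V\cdot\phi$ with $\|V\|\le2\Gamma^3$. Since $\|\phi(x)\|\le\Gamma$, part 2 of Theorem 1 applies.
- Suppose $\Lambda<L$, so that $N\le\Gamma$. Then $F$ is a sum of at most $k=2\Gamma^3$ terms. Each is a linear function of $\phi$ times the indicator of a halfspace in $\phi\otimes\phi$. Once the indicators are fixed, $\mathrm{sign}(F)$ is a halfspace in $kN$ dimensions. By Sauer's lemma, such hypotheses label $p$ points in at most $(p+1)^{k(N^2+1)+kN+1}$ ways. Their VC dimension is thus $\Gamma^{O(1)}$. Every misclassified example has $r_j\ge1$, so part 1 of Theorem 1 applies.

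For the running time, we never form $\phi$ explicitly. Let $G$ be the kernel matrix of $X$, let $D$ be the diagonal matrix of its weights, and let $K_x=(K(x_j,x))_{x_j\in X}$. The Woodbury identity gives
$$\phi(x)^T\Sigma^{-1}\phi(x')=\xi^{-1}\big(K(x,x')-K_x^T(G+\xi D^{-1})^{-1}K_{x'}\big).$$
This determines $q$, $\sigma$ and $g$. Each round makes at most $m$ deletions, so training and evaluation take time $n\cdot\mathrm{poly}(m,\Gamma)$. The theorem follows because $\Gamma=\epsilon^{-36}\,2^{O(t^6Q\Lambda)}$. □

In the corollaries we suppress factors polynomial in $1/\epsilon$ and $\log(1/\delta)$. The first separates the margin from the dimension.

**Corollary 1.** *For fixed $t$ and fixed $\zeta>0$, any function of $t$ halfspaces with margin $\rho$ is learnable in time $(1/\rho)^\zeta\,n^{O(\log^tn)}$.*

*Proof.* For every $z>0$, the weighted arithmetic-geometric mean inequality gives $L^{1-1/t}\Lambda^{1+1/t}\le zL+z^{1-t}\Lambda^{t+1}$. Take $z$ to be a sufficiently small constant. □

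The second improves the $n^{O(\log W)}$ bound of [14] for fixed $t$ and every superpolynomial weight $W$.

**Corollary 2.** *Any function of $t$ halfspaces over $\{-1,1\}^n$ with integer weights of magnitude at most $W\ge n$ is learnable under any distribution in time*
$$n^{O(t^6(\log W)^{1-1/t}(\log n)^{1/t})}.$$

*Proof.* Take each threshold halfway between two integers, and scale the cube into the unit ball. The margin is then at least $1/(2nW)$. □

For example, a halfspace on $k$ Boolean variables has integer weights $2^{O(k\log k)}$ [17]. So for $k\ge\log^2n$, a function of a fixed number of arbitrary $k$-sparse halfspaces is learnable in time $n^{o(k)}$.

Finally, the margin is only needed at the decision boundary.

**Corollary 3.** *Let $c$ be a function of $t$ halfspaces. Suppose only that $c(x+z)=c(x)$ for all $x$ in the support of $\mathcal D$ and all $\|z\|<\rho$. Then $c$ is learnable to error $\epsilon$ within the time bound of Theorem 3 for margin $\rho'=\rho/(8t^2)$.*

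*Proof.* Following Bang [3], choose signs $s_i$ which maximize the norm of $z=\frac1t\sum_is_iw^i$. Then $\|z\|\le1$. Flipping $s_i$ does not increase the norm, which gives $|w^i\cdot z|\ge1/t$.

For $u$ uniform on $(-\rho,\rho)$, the concept $x\mapsto c(x+uz)$ is a function of $t$ halfspaces and agrees with $c$ on the support. A fixed point lies within $\rho'$ of one of its hyperplanes with probability at most $t^2\rho'/\rho=1/8$. So for every distribution on the support, some $u$ gives $\eta\le1/8$. Theorem 3 with $\epsilon=1/8$ therefore achieves error at most $1/4$ on every such distribution. Boosting [10] reduces the error to $\epsilon$ with overhead $\mathrm{poly}(1/\epsilon,\log(1/\delta))$. □

## 7 Discussion

**Is Outlier Removal Necessary?** Theorem 2 is false without condition (ii). By linear programming duality, the lower bound of [19] gives a weighted sample of safe points on which an intersection of two halfspaces is uncorrelated with all polynomials up to some degree $\Omega(L)$. Diakonikolas, Ma, Ren and Tzamos [8] prove a related lower bound for learners which use only correlational statistical queries. Step 3 falls outside that model, because it uses the second moments of the features.

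**The Exponent $1-1/t$.** For each fixed $t$, the degree in Theorem 2 is optimal up to a factor $O(\log L)$, even for intersections. Appendix B proves the following. It limits Theorem 2 and is not a lower bound for learning.

**Proposition 1.** *For each $t\ge2$ there is a $c_t>0$ with the following property. Let $L$ be sufficiently large, let $1\le\Lambda\le L$, and let $d$ be an integer with $\log^2L\le d\le c_tQ/\log L$. Then some $d$-flat sample of safe points, labelled by an intersection $c$ of $t$ halfspaces, satisfies $|\sum_x\nu(x)c(x)a^\kappa(x)|\le\|a^\kappa\|_1/L$ for all $|\kappa|\le d$.*

**Future Work.** We have not optimized the factor $t^6$. The main question left open is whether a fixed number of halfspaces can be learned in time $\mathrm{poly}(n,1/\rho)$.

## A Proof of Fact 1

For part 1, the second difference equals $\int_{-\tau}^\tau(\tau-|r|)\psi''(u+r)\,dr$. Since $\psi''\ge0$, for each $|r|\le\tau$ we have
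$$\int_{u_0}^{u_1}\psi''(u+r)\,du\le\psi'(u_1+\tau)-\psi'(u_0-\tau).$$
The claim follows from $\int_{-\tau}^\tau(\tau-|r|)\,dr=\tau^2$.

For part 2, Taylor expansion at $y$ gives
$$\tilde f(y_1e^{z_1},\dots,y_te^{z_t})-f(y)=\sum_{S\ne\emptyset}\partial_S\tilde f(y)\prod_{i\in S}y_i(e^{z_i}-1).$$
Each $\partial_S\tilde f(y)$ is a signed average of values of $f$, so it has magnitude at most $1$. The sum therefore has magnitude at most $\prod_i(1+|e^{z_i}-1|)-1$. To finish, use $1+|e^z-1|\le e^{|z|}$. □

## B Proof of Proposition 1

Work in $\mathbf R^t$ with $h_i(x)=\mathrm{sign}(x_i)$ and $\rho=3\cdot2^{-L}$. Let $\mathcal G=L^{-2}\mathbf Z^t\cap(0,d+1]^t$, so that $|\mathcal G|\le L^{4t}$. Define
$$\Psi(\mu)=\frac L4\|\mu\|+\frac{\Lambda}{16td}\|\mu\|^2.$$
For each $\mu\in\mathcal G$ we create two points of equal weight, with $|a_i|=2^{-L}e^{\partial_i\Psi(\mu)}$. Their signs are chosen below. Since $0\le\partial_i\Psi(\mu)\le L/2$, the points are safe, and they lie in the unit ball for large $L$.

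We give these points total weight $1$, in proportion to
$$e^{\Psi(\mu)-\mu\cdot\nabla\Psi(\mu)}=e^{-\Lambda\|\mu\|^2/(16td)}\in[e^{-d\Lambda/4},1].$$
As $d\ge\log^2L$, every point has weight at least $e^{-4d\Lambda}$. So the sample is $d$-flat.

Fix $\kappa$ with $|\kappa|\le d$. The contribution of $\mu$ to $\|a^\kappa\|_1$ is proportional to $e^{-H(\kappa,\mu)}$, where
$$H(\kappa,\mu)=\frac L4\Big(\|\kappa\|-\frac{\kappa\cdot\mu}{\|\mu\|}\Big)+\frac\Lambda{16td}\|\kappa-\mu\|^2.$$
Call $\kappa$ *active* at $\mu$ if $H(\kappa,\mu)\le R$, where $R=(4t+2)\ln L$. The grid point $\mu=\kappa+L^{-2}(1,\dots,1)$ has $H\le1$. So the grid points at which $\kappa$ is inactive contribute at most a fraction $e|\mathcal G|e^{-R}\le1/L$ of $\|a^\kappa\|_1$. It now suffices to choose the signs at each $\mu$ so that its two points cancel for every active $\kappa$.

An exponent active at $\mu$ lies within $\sqrt{16tdR/\Lambda}$ of $\mu$. Its squared distance from the line $\mathbf R\mu$ is at most $2d(\|\kappa\|-\kappa\cdot\mu/\|\mu\|)\le8dR/L$. So the active exponents lie in a cylinder of volume $O_t((dR/Q)^{t/2})$. For small $c_t$ this is less than $1/t!$, the least volume of a full-dimensional lattice simplex. They therefore lie in an affine hyperplane with a primitive integer normal. Reducing that normal modulo $2$ gives a nonempty set $I$ such that $\sum_{i\in I}\kappa_i$ has the same parity for all active $\kappa$.

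Let the sign vectors of the two points differ exactly on $I$.

- If the parity is even, take one of them to be all positive. The labels are then opposite, and the values of $a^\kappa$ agree.
- If the parity is odd, take neither to be all positive, which is possible since $t\ge2$. The labels then agree, and the values of $a^\kappa$ are opposite.

In both cases the two contributions cancel. □
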